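# Efficient Private Synopses for Range Count Queries Imply Agnostic Learning of Conjunctions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A statistical database that has spent its privacy budget stays useful if it holds a *synopsis*, a private summary from which every count query can be estimated. For range queries on $d$ attributes, accurate synopses exist once the table has $\mathrm{poly}(d)$ tuples. It has long been open whether they can be computed efficiently. Known lower bounds restrict either the format of the synopsis or its access to the data.

We remove both restrictions. Consider $(\epsilon,\delta)$-differential privacy with constant $\epsilon$ and $\delta=o(1/n)$. We prove that a polynomial-time synopsis with error $\alpha n$ on $n\ge\mathrm{poly}(d,1/\alpha)$ tuples yields polynomial-size circuits that learn conjunctions agnostically, and hence learn DNF formulas. If random local functions of every polynomial stretch are pseudorandom against circuits, no polynomial-time synopsis on $\mathrm{poly}(d)$ tuples even has error $o(n)$. These results hold even if queries may be relaxed by moving each endpoint by less than a quarter of its domain. They extend to every database that answers $\omega(n^2)$ queries without remembering earlier ones. For databases with memory, we obtain the learning consequence when $d=n^{1+\eta}$ and the error is $n^{1-\eta}$, for any constant $\eta>0$.

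## 1. INTRODUCTION

Medical and census records often have hundreds of attributes, and researchers want to know how these attributes occur together. Suppose that a clinic holds the microdata $T$ in Table 1, where 1 means "yes". A researcher may ask:

$q_1$: SELECT COUNT(*) FROM $T$ WHERE *Smoker* = 1 AND *Asthma* = 1

$q_2$: SELECT COUNT(*) FROM $T$ WHERE *Smoker* = 1 AND *Asthma* = 1 AND *Diabetes* = 1

| Name | Smoker | Asthma | Diabetes | Over 60 |
|---|---|---|---|---|
| Ines | 1 | 1 | 1 | 0 |
| Jamal | 1 | 0 | 0 | 1 |
| Kira | 0 | 1 | 0 | 0 |
| Luis | 0 | 0 | 1 | 1 |

Table 1: A clinic's records

Both answers are 1. Anyone who knows that Ines is a patient who smokes and has asthma now learns that she has diabetes. *Differential privacy* [11] prevents such inferences, usually by adding independent noise to each answer. On a table with $n$ tuples, however, that noise overwhelms the answers after about $n^2$ queries at best.

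### 1.1 Motivation

Xiao and Tao [36] ask for a private database that handles arbitrary range count queries efficiently and never has to go offline. They show that computing the sensitivity of a set of such queries is NP-hard. To keep the database alive, they propose *query relaxation*: when the budget has run out, the database answers a nearby query using what it has already published.

Neither result decides whether their goal can be reached. The NP-hardness concerns one way of calibrating noise, and a different mechanism need not compute the sensitivity at all. Relaxation has no worst-case accuracy guarantee, but a better choice of what to publish might provide one.

Indeed, the right thing to publish exists. With $d$ Boolean attributes and $n\ge\mathrm{poly}(d,1/\alpha)$ tuples, there is a private synopsis that answers *every* range count query with error $\alpha n$ [4, 19]. The obstacle is time. The fastest constructions known to us take time $d^{O(\sqrt k)}$ for queries with $k$ predicates and constant $\alpha$ [31]. Whether polynomial time suffices is a long-standing question [18, 31, 34]. Hardness is known for synopses that are synthetic tables [33], for algorithms that read the data only through statistical queries [18], and for artificial queries that run cryptographic decryption algorithms [12, 24, 32].

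### 1.2 Contributions

This paper shows that an efficient synopsis of any format would solve problems believed to be intractable. To our knowledge, no such result was known for range queries, conjunctions or marginals. Throughout, $\epsilon$ is any constant and $\delta=o(1/n)$, which includes the case $\delta=0$ studied in [36]. Our reductions are non-uniform, so all learners are circuits and all assumptions are made against circuits.

First, we prove that a polynomial-time synopsis for $n\ge\mathrm{poly}(d,1/\alpha)$ tuples implies agnostic learning of conjunctions under every distribution (Theorem 1). It would therefore learn DNF formulas, and solve learning parity with noise in dimension $\lambda$ with circuits of size $2^{O(\sqrt\lambda)}$. Under two other common assumptions, the theorem excludes error $o(n)$, and excludes cost $f(k,\alpha)\cdot\mathrm{poly}(d)$ for $k$-way marginals (Corollary 1). These results cover every *memoryless* database, even one that reads the raw table at query time and is private for only $\omega(n^2)$ queries. Relaxing each endpoint by less than a quarter of its domain does not help.

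Second, we consider a fixed error $\alpha n$, for any $\alpha<1/2$. An efficient memoryless database would then learn conjunctions with error within a constant factor of the optimum, plus an arbitrarily small additive term (Theorem 2). The best polynomial-time factor known to us is roughly the cube root of the number of variables [1].

Third, we consider databases with unrestricted memory. If one answers $\omega(n^2)$ range queries on $n^{1+\eta}$ attributes in polynomial time with error $n^{1-\eta}$, conjunctions are again agnostically learnable (Theorem 3). This result does not reach tables whose cardinality is a large power of $d$.

Section 2 defines the model. Section 3 shows how the hardness of learning lets us hide a column of a table. Sections 4 and 5 treat databases without and with memory. Section 6 derives concrete lower bounds, Section 7 discusses earlier work, and Section 8 lists what remains open.

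## 2. PRELIMINARIES

A table $T$ has $n$ tuples and $d$ attributes. Since we prove lower bounds, it suffices to consider Boolean attributes and the range queries

SELECT COUNT(*) FROM $T$ WHERE $A_{i_1}=1$ AND ... AND $A_{i_k}=1$.

We call $k$ the *width* of such a query $q$, and write $q(T)$ for its result. A query is presented as the indicator vector of its attributes.

DEFINITION 1 (DIFFERENTIAL PRIVACY). Two tables with $n$ tuples are *siblings* if they differ in at most one tuple. A randomized map $\mathcal M$ is *$(\epsilon,\delta)$-differentially private* if
$$\Pr[\mathcal M(T)\in E]\le e^\epsilon\Pr[\mathcal M(T')\in E]+\delta$$
for all siblings $T,T'$ and all events $E$. □

Integrating over level sets gives, for every function $Y$ with values in $[-1,1]$,
$$\mathbb E\,Y(\mathcal M(T))\le e^\epsilon\,\mathbb E\,|Y(\mathcal M(T'))|+\delta. \tag{1}$$

We fix a constant $\epsilon$ and two functions $\delta(n)=o(1/n)$ and $m(n)=\omega(n^2)$. Hidden constants may depend on them.

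DEFINITION 2 (MEMORYLESS DATABASE). A *memoryless database* is a circuit $\mathcal D(T,q;\omega)$, where the random string $\omega$ is drawn once and shared by all queries.

- It is *private* if, for every list of $m(n)$ queries, the map from $T$ to the list of answers is $(\epsilon,\delta(n))$-differentially private.
- It is *$\alpha$-accurate for width $k$* if, for every $T$ and every $q$ of width at most $k$, we have $|\mathcal D(T,q;\omega)-q(T)|\le\alpha n$ with probability at least $2/3$. □

The size of a circuit includes its inputs and outputs. Answers are fixed-point binary numbers, so comparing an answer with a constant takes about one gate per bit.

EXAMPLE 1. A private synopsis gives a memoryless database. The circuit builds the synopsis from $T$ and $\omega$, and then evaluates $q$ on it. The answers are private however many queries are asked. Once the system of [36] stops accepting queries, its published answers form such a synopsis. □

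DEFINITION 3 (EFFICIENCY). Let $f(k,\alpha)\ge1$. A family of memoryless databases is *$f$-efficient*, with integer exponent $c\ge2$, if the following holds. For all $d,k,\alpha$ and all $n\ge(d\cdot f(k,\alpha)/\alpha)^c$, it contains a private database of size at most $n^c$ that is $\alpha$-accurate for width $k$. □

Thus $f=1$ corresponds to polynomial time on $\mathrm{poly}(d,1/\alpha)$ tuples. The next lemma lets us ignore relaxation from now on.

LEMMA 1. *Consider a database for range queries on attributes with domain $\{0,\dots,4u\}$. Suppose that it may replace a query by any other whose endpoints each differ by less than $u$, and is accurate only for the replacement. Then it yields a database for Boolean attributes, without relaxation, with the same privacy and accuracy.*

PROOF. Store the bit 0 as $u$ and the bit 1 as $3u$. Translate "$A_i=1$" into $A_i\in[2u,4u]$, and use $[0,4u]$ for every other attribute. Any permitted relaxation of $[2u,4u]$ contains $3u$ but not $u$. Any permitted relaxation of $[0,4u]$ contains both. Hence the count is unchanged. □

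Finally, we recall agnostic learning [22]. Consider any distribution on labeled examples $(x,y)\in\{0,1\}^b\times\{0,1\}$. The *error* of a function $h$ is $\Pr[h(x)\ne y]$, and its *correlation* is $1-2\Pr[h(x)\neq y]$. Let $\mathrm{opt}$ be the least error of a conjunction of at most $k$ literals, where the two constants count as conjunctions. When no width is mentioned, $k=b$.

DEFINITION 4 (LEARNER). A *learner* is a randomized circuit that reads independent examples and outputs a circuit $h$. It *achieves* an error bound if $h$ meets the bound with probability at least $2/3$. It has *edge* $\chi$ if it achieves error $1/2-\chi$. □

## 3. HIDING A COLUMN

This section establishes a dichotomy. Either conjunctions can be learned, or a column of bits can be encoded so that a secret query can read it but a small circuit cannot. Section 3.1 describes the encoding, and Section 3.2 the learner.

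### 3.1 Tasks

DEFINITION 5 (TASK / TESTER). A *$(b,k,\gamma)$-task* is a triple $(\phi,P_0,P_1)$. Here $P_0,P_1$ are distributions on $\{0,1\}^{2b}$, and $\phi$ is a conjunction of at most $k$ unnegated variables. The probabilities $u_v=\Pr_{x\sim P_v}[\phi(x)=1]$ must satisfy $u_1-u_0\ge\gamma$.

An *$N$-tester* is a circuit with one output bit. It reads $N$ samples from $P_0$, $N$ samples from $P_1$, and a challenge $x$, all independent. Its *advantage* is its acceptance probability when $x\sim P_1$ minus its acceptance probability when $x\sim P_0$. □

DEFINITION 6 (HIDING). A finitely supported distribution $\mathcal K$ on tasks is *$(N,S,\xi)$-hiding* if every deterministic $N$-tester of size at most $S$ has expected advantage in $[-\xi,\xi]$ on a task drawn from $\mathcal K$. □

To *encode* a column $z\in\{0,1\}^N$ with a task, we replace each bit $z_i$ by an independent sample from $P_{z_i}$.

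LEMMA 2. *Let a task be drawn from an $(N,S,\xi)$-hiding distribution. For every $z\in\{0,1\}^N$ and every circuit of size at most $S$, the probabilities of accepting an encoding of $z$ and an encoding of $0^N$ differ by at most $N\xi$.*

PROOF. Change the ones of $z$ to zeros, one at a time. At each step, feed the challenge into the changing position, and fill the other positions with distinct samples from the appropriate distributions. This turns the circuit into an $N$-tester, so the step changes the probability by at most $\xi$. □

### 3.2 Learning When Nothing Hides

LEMMA 3. *Let $0<\gamma,\xi\le1$, and suppose that no distribution on $(b,k,\gamma)$-tasks is $(N,S,\xi)$-hiding. Then there is a learner of size $\mathrm{poly}(b,N,S,1/\xi)$ that has edge $\xi/32$ whenever some conjunction of width at most $k$ has correlation at least $\gamma+\xi$.*

PROOF. See the appendix. □

We strengthen such a learner with two published boosting theorems. In both, the weak learner has edge $\chi$ whenever it succeeds.

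- **Agnostic boosting** [14, 21]. If the weak learner succeeds on every distribution with $\mathrm{opt}\le1/2-\rho/4$, then error $\mathrm{opt}+\rho$ can be achieved on every distribution. The cost is polynomial in $1/\chi$, $1/\rho$ and the size of the weak learner.
- **Smooth boosting** [15, 30]. Error $\theta$ can be achieved on a distribution if the weak learner succeeds on all its reweightings of density $O(1/\theta)$. The cost is polynomial in $1/\chi$, $1/\theta$ and the size of the weak learner.

It remains to show that an efficient private database rules out hiding distributions.

## 4. MEMORYLESS DATABASES

We build a table from many hidden columns, and let each query open a constant number of them. When the database answers a query, it can read only the columns that this query opens. We arrange that the answer depends on a high-order interaction among those columns. Accuracy then forces the answer to carry a trace of that interaction in an individual's tuple. The traces left by different queries are orthogonal, and $O(n^2)$ of them add up to a privacy breach.

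Section 4.1 constructs the interaction, Section 4.2 gives the attack, and Section 4.3 derives the theorems.

### 4.1 Matched Pairs

Suppose that $R$ independent bits each equal 1 with probability $p$, and are encoded with $R$ tasks, one task per bit. The probability that all $R$ conjunctions accept is
$$H(p)=\prod_{l=1}^R\big((1-p)\,u_0^{l}+p\,u_1^{l}\big), \tag{2}$$
where $u_0^l,u_1^l$ belong to the $l$-th task.

DEFINITION 7 (MATCHED PAIR). Let $R\ge r\ge2$. Two finitely supported distributions $\pi_0,\pi_1$ on $[0,1]$ form an *$(r,R,\gamma,\Delta)$-matched pair* if:

1. every polynomial of degree less than $r$ has the same mean under $\pi_0$ and $\pi_1$;
2. $\mathbb E_{\pi_1}H-\mathbb E_{\pi_0}H\ge\Delta$ whenever $u_1^l-u_0^l\ge\gamma$ for all $l$. □

EXAMPLE 2. Let $\pi_0$ always give $p=1/2$, and let $\pi_1$ give $p=0$ or $p=1$ with equal probability. The bits are independent in the first case and all equal in the second. One bit does not distinguish the cases, but two bits do. This is a $(2,2,\gamma,\gamma^2/4)$-matched pair. □

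LEMMA 4. *Let $r\ge2$.*

1. *For every $\gamma\in(0,1]$, there is an $(r,r,\gamma,(\gamma/6)^r)$-matched pair.*
2. *For every $\eta\in(0,1/3)$, there are $R$ and $\zeta>0$, depending only on $r$ and $\eta$, for which an $(r,R,1-\zeta,1-3\eta)$-matched pair exists.*

PROOF. For the first part, put the signed mass $2^{1-r}(-1)^{r-j}\binom rj$ on the point $j/r$, for $0\le j\le r$. The positive and negative parts each have mass 1. Call them $\pi_1$ and $\pi_0$. Integration against $\pi_1-\pi_0$ is $2^{1-r}$ times the $r$-th finite difference with step $1/r$, so it annihilates polynomials of degree less than $r$. The polynomial $H$ has degree $r$ and leading coefficient at least $\gamma^r$. Its integral is therefore at least
$$2^{1-r}\gamma^r\,r!/r^r\ge(\gamma/2e)^r\ge(\gamma/6)^r.$$

For the second part, let $y_j=B^{j-r}$ for $1\le j\le r$, where $B>1$. By Lagrange interpolation, every polynomial $g$ of degree less than $r$ satisfies
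$$g(1)=\sum_j\lambda_j\,g(1-y_j),\qquad \lambda_j=\prod_{i\ne j}\frac1{1-B^{j-i}}.$$
As $B\to\infty$, we have $\lambda_1\to1$ and $\lambda_j\to0$ for $j\ge2$.

Put mass 1 on the point 1, and mass $-\lambda_j$ on each point $1-y_j$. This signed measure annihilates polynomials of degree less than $r$. In particular, its positive and negative parts have equal mass. Normalize them to obtain $\pi_1$ and $\pi_0$. For large $B$, the distribution $\pi_1$ gives $p=1$ with probability at least $1-\eta$, while $\pi_0$ always gives $p\le1-y_1$.

Choose $R\ge r$ with $(1-y_1/2)^R\le\eta$, and set $\zeta=\eta/R$. If $u_1^l-u_0^l\ge1-\zeta$, then $u_1^l\ge1-\zeta$ and $u_0^l\le1/2$. Hence $H(1)\ge1-\eta$, and $H(p)\le(1-y_1/2)^R\le\eta$ for $p\le1-y_1$. The two means differ by at least $(1-\eta)^2-\eta\ge1-3\eta$. □

### 4.2 The Attack

LEMMA 5. *Suppose that an $(r,R,\gamma,\Delta)$-matched pair exists, and let $L\ge R$ be a prime. Let $\mathcal D$ be a private memoryless database of size $s$, for $n$ tuples and $d=2bRL$ attributes, that is $\alpha$-accurate for width $Rk$. Put*
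$$\kappa=\frac{2^{-R}}{16n},\qquad M=\left\lceil\frac{e^{2\epsilon}}{\kappa^2}\right\rceil,\qquad \xi=\frac{\kappa}{RLn},$$
*and assume that*
$$\alpha+2/\sqrt n<\Delta/2,\qquad \delta(n)\le\kappa,\qquad M\le\min\{m(n),L^r\}. \tag{3}$$
*Then no distribution on $(b,k,\gamma)$-tasks is $(n,10s,\xi)$-hiding.*

PROOF. Assume that $\mathcal K$ is such a hiding distribution. We construct a table and $M$ queries that violate Equation 1.

**The table and the queries.** Divide the attributes into $RL$ *cells* of $2b$ attributes each, indexed by $\{1,\dots,R\}\times\mathbb F_L$. For every cell $l$, draw an independent task $(\phi_l,P_0^l,P_1^l)$ from $\mathcal K$. Given a Boolean matrix $Z$ with $n$ rows and one column per cell, let $T(Z)$ be the table obtained by encoding each column with the task of its cell.

Fix $M$ distinct polynomials of degree less than $r$ over $\mathbb F_L$. Identify each polynomial $a$ with the set of $R$ cells $\{(w,a(w)):1\le w\le R\}$. Two of these sets share fewer than $r$ cells. Let $q_a$ be the query that applies $\phi_l$ to cell $l$ for every $l\in a$, and requires all of them to accept. Its width is at most $Rk$.

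Let $H_a$ be the polynomial in Equation 2 for the tasks of the cells in $a$, and let $\mu_v=\mathbb E_{\pi_v}H_a$. Define $F_a=1$ if the answer of $\mathcal D$ to $q_a$ exceeds $n(\mu_0+\mu_1)/2$, and $F_a=0$ otherwise. Both the query and its threshold depend only on the tasks of the cells in $a$.

**An answer depends only on the opened columns.** For a fixed $Z$, let $E_a(Z)$ be the mean of $F_a$ on $T(Z)$, taken over the tasks, the encoding and $\omega$. Let $\bar E_a(Z)$ be the value of $E_a$ after all columns of $Z$ outside $a$ are set to zero. We claim that
$$|E_a(Z)-\bar E_a(Z)|\le RL\cdot n\xi=\kappa. \tag{4}$$

Set those columns to zero one at a time. When treating a cell $l\notin a$, fix $\omega$ and the tasks and contents of all other cells. These are independent of cell $l$, and they determine $q_a$ and its threshold. Then $F_a$ is computed from the contents of cell $l$ by a circuit of size at most $10s$. By Lemma 2, this step changes the mean by at most $n\xi$, which proves Equation 4.

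**Accuracy separates two populations.** A *row of type $v$* is generated by drawing $p\sim\pi_v$, and then setting each of its $RL$ bits to 1 independently with probability $p$. Let $\Psi_j$ be the mean of $\bar E_a(Z)$ when the rows of $Z$ are independent, the first $j$ having type 1 and the others type 0.

Suppose that all rows have type $v$. Given the tasks, the true result of $q_a$ is binomial with parameters $n$ and $\mu_v$, regardless of the columns outside $a$. By Chebyshev's inequality, it is within $2\sqrt n$ of $n\mu_v$ with probability at least $15/16$. Since $\mu_1-\mu_0\ge\Delta$, accuracy and Equation 3 give $F_a=v$ with probability at least $\frac{15}{16}\cdot\frac23=\frac58$. Therefore
$$\Psi_n-\Psi_0\ge1/4. \tag{5}$$

**Every answer carries a trace of one tuple.** For $y\in\{0,1\}^R$ with $|y|$ ones, define
$$\nu(y)=\int p^{|y|}(1-p)^{R-|y|}\,d(\pi_1-\pi_0)(p).$$
This is the probability that a row of type 1 shows the pattern $y$ on $a$, minus the same probability for type 0. In particular, $|\nu(y)|\le1$.

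Now generate $Z$ as follows. Choose $j$ uniformly from $\{1,\dots,n\}$. Give the rows before $j$ type 1 and the rows after $j$ type 0. Let row $j$ be a *uniformly random* vector $z$, and write $z_a$ for its restriction to $a$.

The function $\bar E_a$ sees row $j$ only through $z_a$, and each value of $z_a$ has probability $2^{-R}$. Hence
$$\mathbb E\big[\nu(z_a)\bar E_a(Z)\mid j\big]=2^{-R}(\Psi_j-\Psi_{j-1}).$$
Averaging over $j$ and using Equation 5 gives $\mathbb E[\nu(z_a)\bar E_a(Z)]\ge2^{-R}/(4n)=4\kappa$.

Submit all $M$ queries to the database on $T=T(Z)$, and define the score
$$Y=\frac1M\sum_a\nu(z_a)F_a\ \in[-1,1].$$
Applying Equation 4 to each term, we obtain
$$\mathbb E\,Y\ge3\kappa. \tag{6}$$

**The traces cancel on a sibling.** Let $T'$ be $T$ with tuple $j$ replaced by the all-ones tuple. Define $F'_a$ and $Y'$ from the answers on $T'$, using the same $z$. The vector $z$ is independent of the family of bits $F'_a$.

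Let $a\ne a'$, and condition on $z_{a'}$. Averaging $p^{|z_a|}(1-p)^{R-|z_a|}$ over the bits in $a\setminus a'$ replaces the factor of each such bit by $1/2$. What remains is a polynomial in $p$ of degree $|a\cap a'|<r$, whose integral against $\pi_1-\pi_0$ is zero. Thus $\mathbb E[\nu(z_a)\nu(z_{a'})]=0$, and so $\mathbb E\,Y'^2\le1/M$.

Finally, condition on the tasks, $j$, $Z$ and $T$. The queries are then fixed, the tables $T$ and $T'$ are siblings, and the score is a fixed function of the answers. Applying Equation 1 and removing the conditioning yields
$$\mathbb E\,Y\le e^\epsilon\,\mathbb E|Y'|+\delta\le e^\epsilon/\sqrt M+\delta\le2\kappa.$$
This contradicts Equation 6. □

### 4.3 From Databases to Learners

The attack uses a number of attributes linear in $L$, but has $L^r$ queries available. A constant $r$ therefore defeats any polynomial table size.

THEOREM 1. *Suppose that an $f$-efficient family of memoryless databases exists, with exponent $c$. Let $r=2c+1$. Then, for all $b$, $k$ and $\rho\in(0,1)$, conjunctions of width $k$ on $b$ variables have a learner that achieves error $\mathrm{opt}+\rho$ on every distribution. Its size is polynomial in $b$, $1/\rho$ and $f(rk,\alpha)$, where $\alpha=(\rho/24)^r/4$. The degree of the polynomial depends only on $c$.*

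PROOF. Let $\gamma=\rho/4$. The first part of Lemma 4 gives a matched pair with $R=r$ and $\Delta=4\alpha$. Write $f=f(rk,\alpha)$. For a large constant $C$, choose a prime $L$ between $C(bf/\alpha)^{2c}$ and twice that number. Set $d=2brL$ and $n=\lceil(df/\alpha)^c\rceil$, and take the database for these parameters and width $rk$.

We check Equation 3. Since $n\ge(d/\alpha)^2$ and $d>2$, we have $2/\sqrt n<\alpha$, which gives the first condition. Since $R$ is constant, $\kappa=\Theta(1/n)$ and $M=\Theta(n^2)$. Thus $\delta(n)\le\kappa$ and $M\le m(n)$ when $C$ is large. Moreover,
$$M=O\big(L^{2c}(bf/\alpha)^{2c}\big)=O(L^{2c+1}/C),$$
so $M\le L^r$ when $C$ is large.

Lemmas 5 and 3 now give a learner of size $\mathrm{poly}(n)$ with edge $1/\mathrm{poly}(n)$. It succeeds whenever a conjunction of width at most $k$ has correlation at least $\gamma+\xi$. As $\xi\le1/n\le\gamma$, this includes every distribution with $\mathrm{opt}\le1/2-\rho/4$. Agnostic boosting completes the proof. □

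THEOREM 2. *Fix $\alpha\in(0,1/2)$ and an integer $c\ge2$. Suppose that, for all $d$ and all $n\ge d^c$, there is a private memoryless database of size at most $n^c$ that is $\alpha$-accurate for every width. Then conjunctions on $b$ variables have a learner of size $\mathrm{poly}(b,1/\rho)$ that achieves error $O(\mathrm{opt})+\rho$ on every distribution.*

PROOF. Apply the second part of Lemma 4 with $r=2c+1$ and $\eta=(1-2\alpha)/6$. Then $R$ and $\zeta$ are constants, and $\Delta=1/2+\alpha>2\alpha$. Choose a prime $L$ between $Cb^{2c}$ and $2Cb^{2c}$, and set $d=2bRL$ and $n=d^c$. As in the preceding proof, a large constant $C$ ensures Equation 3. It also ensures $\xi\le\zeta/2$.

Lemmas 5 and 3, with $\gamma=1-\zeta$, give a learner of size $\mathrm{poly}(b)$ that has edge $1/\mathrm{poly}(b)$ whenever $\mathrm{opt}\le\zeta/4$. A reweighting of density $O(1/\theta)$ multiplies $\mathrm{opt}$ by at most $O(1/\theta)$. Hence smooth boosting achieves error $\theta$ whenever $\theta\ge C'\cdot\mathrm{opt}$, for a constant $C'$. Run it for $\theta=1,1/2,1/4,\dots$, down to the first value below $\rho/2$, and select the best hypothesis on fresh examples. □

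## 5. DATABASES WITH MEMORY

A database that remembers its queries can collect the conjunctions of all cells, so the preceding attack does not apply to it. In this section we exchange the roles of tuples and queries, following Ullman [32]. The price is one cell per tuple. We allow the database to see the entire list of queries in advance, which covers every interactive database.

THEOREM 3. *Fix $\eta>0$. Suppose that, for every large $n$, a randomized circuit of size $\mathrm{poly}(n)$ answers any list of $m(n)$ queries on any table with $n$ tuples and $\lfloor n^{1+\eta}\rfloor$ attributes. Suppose that it is $(\epsilon,\delta(n))$-differentially private for each list, and that each answer has error at most $n^{1-\eta}$ with probability at least $2/3$. Then conjunctions on $b$ variables have a learner of size $\mathrm{poly}(b,1/\rho)$ that achieves error $\mathrm{opt}+\rho$ on every distribution.*

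PROOF. Let $\gamma=\rho/4$. Choose $n=\mathrm{poly}(b,1/\rho)$ with $n^\eta\ge\max\{2b,16/\gamma\}$ and $\sqrt n>32/\gamma$. Put
$$\kappa=e^{-\epsilon}/(96n),\qquad M=\lceil\kappa^{-2}\rceil,\qquad\xi=\kappa^2/M.$$
We take $n$ large enough that $M\le m(n)$ and $\delta(n)\le1/(48n)$. Let $s$ be the size of the circuit. By Lemma 3 and agnostic boosting, it suffices to rule out an $(M,10s,\xi)$-hiding distribution $\mathcal K$ on $(b,b,\gamma)$-tasks. Assume that one exists.

Use $n$ cells of $2b$ attributes, and draw independent tasks $(\phi_i,P_0^i,P_1^i)$ from $\mathcal K$. Tuple $i$ has zeros at the variables of $\phi_i$ in cell $i$, and ones everywhere else.

For each $t\le M$, independently draw $p_t$ uniformly from $[0,1]$. For each $i$, independently set $z_{it}=1$ with probability $p_t$ and $z_{it}=0$ otherwise, and draw $x_{it}\sim P^i_{z_{it}}$. In every cell $i$, query $t$ requires a 1 wherever $x_{it}$ has a 0. Tuple $i$ satisfies this query exactly when $\phi_i(x_{it})=1$.

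Let $\bar u_v$ be the mean of $u_v$ under $\mathcal K$. Given only $p_t=p$, the true count is binomial with parameters $n$ and $(1-p)\bar u_0+p\bar u_1$. Let $F_t$ indicate that answer $t$ exceeds $n(\bar u_0+\bar u_1)/2$, and let $g(p)=\mathbb E[F_t\mid p_t=p]$. Since $n^{1-\eta}+2\sqrt n<\gamma n/8$, the argument for Equation 5 gives $g(p)\ge5/8$ for $p\ge5/8$, and $g(p)\le3/8$ for $p\le3/8$.

The bit $F_t$ depends on $p_t$ only through $z_{1t},\dots,z_{nt}$. Differentiating their joint probability with respect to $p$, and then integrating by parts, we get
$$\begin{aligned}
\mathbb E\Big[F_t\sum_i(z_{it}-p_t)\Big]&=\int_0^1p(1-p)g'(p)\,dp\\
&=\int_0^1(2p-1)\big(g(p)-\tfrac12\big)\,dp\\
&\ge\frac18\cdot\frac{15}{32}-\frac12\cdot\frac1{32}>\frac1{24}.
\end{aligned}$$
Hence there is an $i$ for which $Y=\frac1M\sum_t(z_{it}-p_t)F_t$ has mean at least $1/(24n)$.

Replace tuple $i$ by the all-ones tuple, and call the resulting bits and score $F'_t$ and $Y'$. Apply Equation 1 conditionally on everything except the coins of the database. This gives $\mathbb E|Y'|\ge2\kappa$, and so $\mathbb E\,Y'^2\ge4\kappa^2$.

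Task $i$ now affects the answers only through $x_{i1},\dots,x_{iM}$. Redraw these strings from $P_0^i$, and call the new score $Y''$. Once all variables other than task $i$ and these strings are fixed, each product $F'_tF'_{t'}$ is computed from the strings by a circuit of size at most $10s$. Expanding the square and applying Lemma 2 gives $\mathbb E\,Y''^2\ge4\kappa^2-M\xi=3\kappa^2$.

In the last experiment, however, given $p_1,\dots,p_M$, the variables $z_{it}-p_t$ are centered, mutually independent, and independent of the answers. Thus $\mathbb E\,Y''^2\le1/M\le\kappa^2$, a contradiction. □

For small $\eta$, the limitation is purely computational. With $\eta=0.1$ and $\delta=n^{-2}$, the exponential-time mechanism of [19] answers $2^{n^{0.2}}$ queries with this error.

## 6. CONCRETE LOWER BOUNDS

Each assumption below concerns examples labeled with a random secret $\sigma\in\{0,1\}^\lambda$. It says that no circuit family of the stated size distinguishes them from randomly labeled examples, with advantage $1/2$, for all large $\lambda$.

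- **Noisy parity** [37]. An example is a uniform $x\in\{0,1\}^\lambda$. Its label is $\langle\sigma,x\rangle\bmod2$, flipped with probability $1/4$. Circuits of size $2^{O(\sqrt\lambda)}$ fail. The best known attack takes time $2^{O(\lambda/\log\lambda)}$ [3].
- **Local generators** [10, 17]. An example is a random tuple of $k$ distinct positions. Its label is a predicate $P$ applied to those bits of $\sigma$. For every $\ell$ there are $k$ and $P$ for which polynomial-size circuits fail on $\lambda^\ell$ examples.
- **Sparse noisy parity.** This is noisy parity where $\sigma$ has exactly $k$ ones. For every $\ell$ there is a $k$ for which circuits of size $\lambda^\ell$ fail. Known attacks take time $\lambda^{\Omega(k)}$ [35].

COROLLARY 1. *The following hold for memoryless databases, and in particular for synopses.*

1. *A 1-efficient family implies that DNF formulas are PAC learnable by polynomial-size circuits. Under the noisy parity assumption, no such family exists.*
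2. *Under the local generator assumption, there is no $f$-efficient family with $f$ depending only on $\alpha$. In particular, no private family of size $\mathrm{poly}(n)$ has error $\alpha(d)\,n$, with $\alpha(d)\to0$, for all queries and all $n\ge\mathrm{poly}(d)$.*
3. *Under the sparse noisy parity assumption, there is no $f$-efficient family for any $f$.*

PROOF. Agnostic learning of conjunctions implies PAC learning of DNF formulas [22], so the first claim follows from Theorem 1.

The other claims share one observation. Suppose that the label is given by a union of $t\ge1$ disjoint conjunctions, and is flipped with probability at most $1/4$. In $\pm1$ notation, the union equals the sum of the $t$ conjunctions and $t-1$ copies of the constant 1. Its correlation with the label is at least $1/2$, so one summand has correlation at least $1/(4t)$. A learner with $\rho\le1/(16t)$ therefore achieves error $1/2-1/(16t)$. Testing its hypothesis on $O(t^2)$ fresh examples distinguishes these labels from random ones. An upper bound on $t$ suffices, and an empty union is covered by the constant conjunction.

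For noisy parity, split $x$ into at most $w=\lceil\sqrt\lambda\rceil$ blocks of at most $w$ bits. Introduce a variable for the parity of every subset of every block, so $b\le w2^w$. The noiseless label is the parity of at most $w$ variables, so $t\le2^w$. Theorem 1 gives a distinguisher of size $2^{O(\sqrt\lambda)}$.

For local generators, we use the encoding of [10]. Represent $(i_1,\dots,i_k)$ by the $k\lambda$ variables $[i_w\ne j]$. The event that the selected bits of $\sigma$ form a pattern $y$ is the conjunction of those variables with $\sigma_j\ne y_w$. Hence $t\le2^k$. Theorem 1 gives a distinguisher of size $O_k(\lambda^C)$, where $C$ does not depend on $k$. Taking $\ell=C+1$ contradicts the assumption. A family with $\alpha(d)\to0$ attains any fixed $\alpha$ after the table is padded to some number $f(\alpha)$ of attributes, so it is excluded too.

For sparse noisy parity, the noiseless label is a union of at most $2^k$ disjoint conjunctions of width $k$. Theorem 1 again gives size $O_k(\lambda^C)$, for any $f$. □

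## 7. RELATED WORK

Blum, Ligett and Roth [4] and Hardt and Rothblum [19] answer exponentially many queries privately, but need time at least linear in the size of the data space. Recent online mechanisms adapt their error to the workload [27, 28], and also work with the explicit data space. For conjunctions, faster algorithms come from learning theory and polynomial approximation [9, 20, 31]. Theorem 1 gives a reduction in the opposite direction, from learning to private release.

Two earlier lower bounds concern the same queries as ours. Ullman and Vadhan [33] show, from one-way functions, that private synthetic tables are hard to produce even for two-way marginals. Those marginals are easy to release in other formats. Ghazi et al. [16] prove a related result for coresets. Gupta et al. [18] show that release and agnostic learning are equivalent in the statistical query model. We prove one direction of this equivalence for conjunctions and arbitrary circuits, with privacy taking over the role of the restricted data access.

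Lower bounds for arbitrary formats originate in the connection with traitor tracing found by Dwork et al. [12]. Ullman [32] obtains the threshold $n^{2+o(1)}$ for general queries, and for constant-depth circuits under stronger assumptions. Section 5 adapts his argument to conjunctions, using the fingerprinting calculation of [8]. Hardness for fixed cryptographic query families is proved from obfuscation in [7, 25], and from one-way functions in [24]. From Kowalczyk et al. [24, 25] we take the insight that a synopsis is built before it sees any query, so that security against very few queries suffices. Their queries decrypt under obfuscation or functional encryption. The attack of Section 4 needs neither, which is why plain conjunctions suffice.

Dwork, Naor and Vadhan [13] limit mechanisms that use independent randomness for each query to about $n^2$ queries, without any computational assumption. Our memoryless databases share their randomness across queries, and for them no unconditional limit of this kind is possible.

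Several tools in our proofs are standard. These include encryption from hard learning problems [2], the passage from distinguishing to learning [23], sparse minimax strategies [26], the row-by-row hybrid [6], and polynomial designs [29]. Matched pairs are an instance of bounded indistinguishability [5].

## 8. CONCLUSIONS

Answering from published information is a natural way to keep a private database running indefinitely. We have shown that doing so accurately and efficiently, for range count queries on many attributes, is at least as hard as learning conjunctions agnostically with circuits. Under the assumptions of Section 6, it is impossible in the regimes of Corollary 1, whatever is published.

Four questions remain. First, our bound for databases with memory needs more attributes than tuples, and the case where $n$ is a large power of $d$ is open. Second, for one fixed $\alpha$ we obtain a consequence for learning, but no contradiction with a standard cryptographic assumption. Third, our learners are non-uniform, and a uniform reduction would be preferable. Finally, Lemma 1 bounds the displacement of each endpoint, whereas [36] averages the displacement over attributes. We do not treat relaxations that rewrite a few predicates entirely.

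## REFERENCES

[1] P. Awasthi, A. Blum, and O. Sheffet. Improved guarantees for agnostic learning of disjunctions. In *COLT*, 2010.

[2] A. Blum, M. Furst, M. Kearns, and R. Lipton. Cryptographic primitives based on hard learning problems. In *CRYPTO*, 1993.

[3] A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*, 50(4), 2003.

[4] A. Blum, K. Ligett, and A. Roth. A learning theory approach to non-interactive database privacy. In *STOC*, 2008.

[5] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

[6] D. Boneh and J. Shaw. Collusion-secure fingerprinting for digital data. *IEEE Trans. Inf. Theory*, 44(5), 1998.

[7] D. Boneh and M. Zhandry. Multiparty key exchange, efficient traitor tracing, and more from indistinguishability obfuscation. In *CRYPTO*, 2014.

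[8] M. Bun, T. Steinke, and J. Ullman. Make up your mind: The price of online queries in differential privacy. In *SODA*, 2017.

[9] K. Chandrasekaran, J. Thaler, J. Ullman, and A. Wan. Faster private release of marginals on small databases. In *ITCS*, 2014.

[10] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *COLT*, 2021.

[11] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[12] C. Dwork, M. Naor, O. Reingold, G. Rothblum, and S. Vadhan. On the complexity of differentially private data release: Efficient algorithms and hardness results. In *STOC*, 2009.

[13] C. Dwork, M. Naor, and S. Vadhan. The privacy of the analyst and the power of the state. In *FOCS*, 2012.

[14] V. Feldman. Distribution-specific agnostic boosting. In *ICS*, 2010.

[15] D. Gavinsky. Optimally-smooth adaptive boosting and application to agnostic learning. *JMLR*, 4, 2003.

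[16] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, and P. Manurangsi. Computational hardness of private coreset. arXiv:2602.17488, 2026.

[17] O. Goldreich. Candidate one-way functions based on expander graphs. ECCC TR00-090, 2000.

[18] A. Gupta, M. Hardt, A. Roth, and J. Ullman. Privately releasing conjunctions and the statistical query barrier. In *STOC*, 2011.

[19] M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

[20] M. Hardt, G. Rothblum, and R. Servedio. Private data release via learning thresholds. In *SODA*, 2012.

[21] A. Kalai, Y. Mansour, and E. Verbin. On agnostic boosting and parity learning. In *STOC*, 2008.

[22] M. Kearns, R. Schapire, and L. Sellie. Toward efficient agnostic learning. *Machine Learning*, 17, 1994.

[23] P. Kothari and R. Livni. Improper learning by refuting. In *ITCS*, 2018.

[24] L. Kowalczyk, T. Malkin, J. Ullman, and D. Wichs. Hardness of non-interactive differential privacy from one-way functions. In *CRYPTO*, 2018.

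[25] L. Kowalczyk, T. Malkin, J. Ullman, and M. Zhandry. Strong hardness of privacy from weak traitor tracing. In *TCC*, 2016.

[26] R. Lipton and N. Young. Simple strategies for large zero-sum games with applications to complexity theory. In *STOC*, 1994.

[27] A. Nikolov and H. Tang. Private online release of adaptive linear queries. arXiv:2611.05602, 2026.

[28] A. Nikolov, H. Tang, and J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. In *STOC*, 2026.

[29] N. Nisan and A. Wigderson. Hardness vs randomness. *JCSS*, 49(2), 1994.

[30] R. Servedio. Smooth boosting and learning with malicious noise. *JMLR*, 4, 2003.

[31] J. Thaler, J. Ullman, and S. Vadhan. Faster algorithms for privately releasing marginals. In *ICALP*, 2012.

[32] J. Ullman. Answering $n^{2+o(1)}$ counting queries with differential privacy is hard. In *STOC*, 2013.

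[33] J. Ullman and S. Vadhan. PCPs and the hardness of generating private synthetic data. In *TCC*, 2011.

[34] S. Vadhan. The complexity of differential privacy. In *Tutorials on the Foundations of Cryptography*. Springer, 2017.

[35] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 62(2), 2015.

[36] X. Xiao and Y. Tao. Output perturbation with query relaxation. In *VLDB*, 2008.

[37] Y. Yu and J. Zhang. Cryptography with auxiliary input and trapdoor from constant-noise LPN. In *CRYPTO*, 2016.

## Appendix: Proof of Lemma 3

**One tester for all tasks.** Let $\mathcal W$ be the finite set consisting of the deterministic $N$-testers of size at most $S$ and their negations. Each $(b,k,\gamma)$-task defines a vector in $\mathbb R^{\mathcal W}$ that lists the advantages of these testers. Let $V$ be the convex hull of all such vectors.

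Since no distribution is hiding, $V$ is disjoint from the convex set $O$ of vectors whose coordinates are all at most $\xi$. Hence there is a nonzero $w$ with $w\cdot v\ge w\cdot o$ for all $v\in V$ and $o\in O$. The set $O$ is unbounded below in every coordinate, so $w\ge0$. Normalize $w$ to a probability distribution, and take $o=(\xi,\dots,\xi)$. A tester drawn from $w$ then has expected advantage at least $\xi$ on every task.

Testers have $2^{2b(2N+1)}$ possible inputs. By Hoeffding's inequality and a union bound, there is a list of $O(bN/\xi^2)$ testers whose average output is within $\xi/4$ of the $w$-average on every input. Let $W$ run a uniformly random member of this list. It has size $\mathrm{poly}(b,N,S,1/\xi)$, and advantage at least $\xi/2$ on every task.

**From the tester to a learner.** Append to each example $x\in\{0,1\}^b$ its bitwise complement. Every conjunction of literals then becomes a conjunction of unnegated variables on $2b$ bits. Let $\beta=\Pr[y=1]-\Pr[y=0]$. If $|\beta|>\xi/4$, one of the two constants has correlation greater than $\xi/4$.

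Suppose instead that $|\beta|\le\xi/4$. Let $P_v$ be the distribution of the extended example given $y=v$. Both labels have probability at least $3/8$, so both distributions are easy to sample. For a Boolean function $h$, write $h_v=\Pr_{P_v}[h=1]$. Its correlation equals
$$(h_1-h_0)+\beta\,(h_0+h_1-1),$$
which is within $\xi/4$ of $h_1-h_0$. Thus a conjunction of width at most $k$ with correlation at least $\gamma+\xi$ forms a $(b,k,\gamma)$-task together with $P_0$ and $P_1$.

Draw the $2N$ samples and the coins of $W$, and regard $W$ as a function $h$ of the challenge alone. The expected value of $h_1-h_0$ is at least $\xi/2$, so the expected correlation is at least $\xi/4$. Correlations are at most 1, and therefore $h$ has correlation at least $\xi/8$ with probability at least $\xi/8$.

The learner generates $O(1/\xi)$ such candidates, abandoning any attempt that runs short of examples with one of the labels. It adds the two constants, estimates all correlations to within $\xi/32$ on fresh examples, and returns the best candidate. In either case, with probability at least $2/3$, the result has correlation at least $\xi/16$. Its error is then at most $1/2-\xi/32$. □
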